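# A Short Proof of the Risk Bounds for Online Functional Mean and Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main result of Patilea and Racine (2024), the pointwise quadratic risk bound for a recursive kernel estimator of the mean of a stream of noisy, irregular curves. We derive it from a single elementary lemma on averages with a random number of terms. The proof uses Jensen's inequality and the variance of a sum of independent variables. It needs no concentration inequality, no negative moments and no estimate of the individual kernel weights, and it treats sparse and dense sampling together. It also covers the frontier between these two regimes, and kernels that vanish at the ends of their support. The same lemma gives the covariance rate.

**Key words:** Hölder exponent; Quadratic risk; Ratio estimator; Streaming data

**MSC2020:** 62R10; 62G05; 62L12

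## 1 Introduction

A functional observation is a random curve, usually recorded with noise at finitely many times. When curves arrive one after another and cannot be stored, their mean and covariance must be estimated recursively. A natural method is to smooth each incoming curve and update a running average. With a small bandwidth, some curves have no observation near the point of interest and are skipped. The number of terms in the average is then random, and this is the main obstacle to computing the risk.

For batch data, Cai and Yuan (2011) obtained the minimax rates for the mean, and Zhang and Wang (2016) described the passage from sparse to dense sampling. Golovkine et al. (2023) studied irregular curves by averaging the non-degenerate kernel smoothers. For streams, Yang and Yao (2023) developed online local linear estimators, and Kong et al. (2026) considered derivatives. Patilea and Racine (2024), hereafter PR, made the estimators of Golovkine et al. recursive. Their main result, Proposition 2, shows that the recursive mean estimator has a pointwise risk of the order found by Cai and Yuan. Their Proposition 5 and Corollary 1 are the counterparts for the covariance.

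The proof in PR, the only one we know, splits the risk into four terms using two infeasible estimators. It controls the largest kernel weight through negative moments of binomial variables (Chao and Strawderman, 1972), and the number of retained curves through Chernoff bounds. It then examines several sub-cases in each sampling regime. The argument is written for kernels bounded away from zero on their support, and the statement excludes the frontier between the regimes.

Why can these steps be avoided? First, each retained curve contributes its own variance, however well its noise is smoothed out. It is therefore enough to know that a smoothed value is a convex combination of nearby observations. Second, the estimation error is a ratio $A=S/N$, where $N$ counts the retained curves, and

$$
(\mathbb E N)\,A=S+(\mathbb E N-N)\,A. \tag{1}
$$

Given the set of retained curves, $A$ has a bounded second moment. The last term in (1) is thus controlled by the variance of $N$ alone, and small values of $N$ need no separate treatment.

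These devices have a history. Identity (1) is standard for self-normalized importance sampling with bounded test functions; see Agapiou et al. (2017, Theorem 2.1). Doukhan and Lang (2009) use the convex structure of a ratio, together with higher moments, to handle unbounded variables. Conditioning on zero-one weights is classical for window estimators; see Spiegelman and Sacks (1980). Our contribution is to show that (1), combined with this conditioning, gives the full result of PR under second moments. No result from these papers is used in our proofs.

Section 2 presents the model. Section 3 states the main result and Section 4 its covariance counterpart. Appendix A contains the complete proof of the main result, and Appendix B treats the covariance. As in Propositions 2 and 5 of PR, the bandwidths are non-random. The results of PR on estimating the regularity and on asymptotic normality are separate statements, which we neither use nor reprove.

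## 2 The framework

Let $X=(X_t:t\in[0,1])$ be a second-order process with continuous paths, and write

$$
\mu(t)=\mathbb E X_t,\qquad \gamma(s,t)=\mathbb E[X_sX_t],\qquad \Gamma(s,t)=\gamma(s,t)-\mu(s)\mu(t).
$$

The $\mathbb L^q$ norm of a random variable is denoted by $\|\cdot\|_q$. The constants implied by $\lesssim$ and $\asymp$ are non-random and do not depend on the curve indices $i,j$.

### 2.1 Data

The $j$th curve is observed through the pairs $(Y^{(j)}_m,T^{(j)}_m)$, where

$$
Y_m^{(j)}=X^{(j)}(T_m^{(j)})+\sigma(T_m^{(j)})\,e_m^{(j)},\qquad 1\le m\le M_j .
$$

We call $M_j$ together with the times $T^{(j)}_m$ the *design* of curve $j$. We retain the following part of the independent design assumptions of PR.

**(D1)** The curves, errors, times and integers $M_j\ge2$ are mutually independent. The curves are copies of $X$, the errors are copies of a centered variable $e$ of variance one, and $\sigma$ is bounded.

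**(D2)** The times are copies of a variable $T$ whose density on $[0,1]$ lies between two positive constants.

**(D3)** $M_j\asymp j^c$ for some $c>0$.

PR list the times of each curve in increasing order, which does not affect the law of the estimators. Assumption (D3) is their condition (11). Their proofs use it with non-random constants, and Remark 1 in Appendix A shows that random constants are also allowed.

### 2.2 Local regularity

Processes in the class $\mathcal X(H,L)$ of PR satisfy, for some $\Delta_0,\beta>0$ and $S_0\ge0$,

$$
\left|\mathbb E[(X_u-X_v)^2]-L_t^2|u-v|^{2H_t}\right|\le S_0|u-v|^{2H_t+2\beta},\qquad u\le t\le v,\quad |u-v|\le\Delta_0,
$$

where $H_t\in(0,1)$. We need only the following consequence.

**(H)** For every $t$ there is a constant $\Lambda_t$ such that $\|X_u-X_t\|_2\le\Lambda_t|u-t|^{H_t}$ for all $u\in[0,1]$.

Indeed, taking one endpoint equal to $t$ gives (H) for $|u-t|\le\Delta_0$. Hence $u\mapsto X_u$ is continuous, and so bounded, in $\mathbb L^2$. Enlarging $\Lambda_t$ covers the other values of $u$.

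## 3 Online mean function estimation

Let $K\ge0$ be a bounded symmetric kernel supported in $[-1,1]$, with $\int K>0$. Given bandwidths $h_j>0$, define

$$
\widehat X^{(j)}_t=\frac{\sum_{m}K\big((T_m^{(j)}-t)/h_j\big)\,Y_m^{(j)}}{\sum_{m}K\big((T_m^{(j)}-t)/h_j\big)},
\qquad
w^{(j)}(t)=\mathbf 1\Big\{\sum_{m}K\big((T_m^{(j)}-t)/h_j\big)>0\Big\},
$$

with $0/0=0$. Thus $w^{(j)}(t)$ indicates that the smoother is non-degenerate. If $K>0$ on $(-1,1)$, this means, almost surely, that at least one time falls within $h_j$ of $t$. Display (21) of PR prints "$>1$" for this count, but their accompanying text, their recursion and their proofs all use "at least one".

The recursive estimator is defined by

$$
\mathcal W^{(i)}(t)=\mathcal W^{(i-1)}(t)+w^{(i)}(t),\qquad
\mathcal W^{(i)}(t)\,\widehat\mu^{(i)}(t)=\mathcal W^{(i-1)}(t)\,\widehat\mu^{(i-1)}(t)+\widehat X_t^{(i)}. \tag{2}
$$

The initial count $\mathcal W^{(0)}(t)\ge0$ is non-random. The initial value $\widehat\mu^{(0)}(t)$ is square integrable and independent of the stream; it may be a constant or come from a separate batch. The estimate keeps its initial value as long as the count is zero.

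The following is Proposition 2 of PR, without the restriction $2cH_t\neq1$.

**Proposition 1.** *Let $t\in[0,1]$ and assume (H) and (D1) to (D3). If $h_j\asymp j^{-\zeta}$ with $0<\zeta<1+c$, then*

$$
\mathbb E\Big[\big\{\widehat\mu^{(i)}(t)-\mu(t)\big\}^2\Big]\lesssim i^{-\min\{1,\;2\zeta H_t,\;1+c-\zeta\}},\qquad i\ge1. \tag{3}
$$

*The right-hand side is minimized by*

$$
\zeta_t^*=\max\Big\{c,\ \frac{c+1}{2H_t+1}\Big\},
$$

*and with this exponent*

$$
\mathbb E\Big[\big\{\widehat\mu^{(i)}(t)-\mu(t)\big\}^2\Big]\lesssim \min\Big\{i^{-2(c+1)H_t/(2H_t+1)},\ i^{-2cH_t}\Big\}+i^{-1}. \tag{4}
$$

The bound (26) of PR is the right-hand side of (3) plus the three terms $i^{-(1+c-\zeta)}$, $i^{-1-\min(0,c-\zeta)}$ and $i^{-1}$. None of these exceeds the right-hand side of (3), so the two bounds agree within a factor of four. Inequality (4) is their (28).

At the frontier $2cH_t=1$, the argument of PR loses a factor $\log i$, because it averages the squared biases of the individual curves. We average the biases before squaring, and no logarithm appears.

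## 4 Online covariance function estimation

Fix $s\ne t$ and let $H_{s,t}=\min\{H_s,H_t\}$. Define $\widehat\gamma^{(i)}(s,t)$ by recursion (2), with $w^{(i)}(s)w^{(i)}(t)$ in place of $w^{(i)}(t)$ and $\widehat X_s^{(i)}\widehat X_t^{(i)}$ in place of $\widehat X_t^{(i)}$. The conventions on initial values are the same. Using one bandwidth sequence for all three estimators, set

$$
\widehat\Gamma^{(i)}(s,t)=\widehat\gamma^{(i)}(s,t)-\widehat\mu^{(i)}(s)\,\widehat\mu^{(i)}(t).
$$

The quadratic risk of a product calls for a moment condition.

**(M)** $\sup_u\mathbb E X_u^4<\infty$. Moreover, either $\mathbb E e^4<\infty$, or $2h_j<|s-t|$ for all $j$.

This condition is implicit in PR. Their proof treats the two smoothing windows as disjoint from the first curve onwards, and it uses the finiteness of $\operatorname{Var}(X_sX_t)$. Their assumption (H2) bounds the fourth moments of the increments, so the identity $X_s^2+X_t^2=2X_sX_t+(X_s-X_t)^2$ then gives $\sup_u\mathbb E X_u^4<\infty$.

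**Proposition 2.** *Assume (H), (D1) to (D3) and (M). If $h_j\asymp j^{-\lambda}$ with $0<\lambda<c+1/2$, then*

$$
\mathbb E\Big[\big\{\widehat\gamma^{(i)}(s,t)-\gamma(s,t)\big\}^2\Big]\lesssim i^{-\min\{1,\;2\lambda H_{s,t},\;1+2(c-\lambda)\}},\qquad i\ge1. \tag{5}
$$

*The right-hand side is minimized by $\lambda^*_{s,t}=\max\{c,(2c+1)/(2H_{s,t}+2)\}$, for which it is at most*

$$
\min\Big\{i^{-(2c+1)H_{s,t}/(H_{s,t}+1)},\ i^{-2cH_{s,t}}\Big\}+i^{-1}. \tag{6}
$$

**Corollary 1.** *If, in addition, the two initial mean estimates have finite fourth moments, then the quadratic risk of $\widehat\Gamma^{(i)}(s,t)$ as an estimator of $\Gamma(s,t)$ satisfies the same bounds.*

## A Proofs for the mean function

**Lemma 1.** *Let $Z_0,(w_1,Z_1),(w_2,Z_2),\dots$ be independent, with $w_j\in\{0,1\}$ and $p_j=\mathbb E w_j$. For a constant $n\ge0$, put*

$$
N_i=n+\sum_{j=1}^i w_j,\qquad S_i=nZ_0+\sum_{j=1}^i w_jZ_j,\qquad A_i=S_i/N_i,
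$$

*with $A_i=Z_0$ when $N_i=0$. Suppose that constants $V,a,b>0$ exist such that:*

1. *$\mathbb E Z_0^2\le V$, and $\mathbb E[w_jZ_j^2]\le Vp_j$ for all $j\geq 1$;*
2. *$|\mathbb E[w_jZ_j]|\lesssim p_j\,j^{-b}$ for all large $j$;*
3. *$p_j\asymp j^{a-1}$ for all large $j$.*

*Then $\mathbb E A_i^2\lesssim i^{-\min(a,2b)}$ for $i\ge1$.*

*Proof.* Condition on $w_1,\dots,w_i$. Then $A_i$ is a convex combination, with fixed coefficients, of $Z_0$ and of the $Z_j$ for which $w_j=1$. By independence and condition 1, each of these variables has conditional second moment at most $V$. Jensen's inequality gives

$$
\mathbb E[A_i^2\mid w_1,\dots,w_i]\le V. \tag{7}
$$

In particular, it suffices to consider large $i$. For such $i$, condition 3 gives $P_i:=\mathbb E N_i\asymp i^a$. Since $N_iA_i=S_i$,

$$
P_iA_i=\mathbb E S_i+(S_i-\mathbb E S_i)+(P_i-N_i)A_i. \tag{8}
$$

Let $r=\min(b,a/2)$, so that $a-r\ge a/2>0$. The three terms on the right satisfy

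$$
\begin{aligned}
|\mathbb E S_i|&\lesssim 1+\sum_{j=1}^i j^{a-1-r}\lesssim i^{a-r} &&\text{by conditions 2 and 3,}\\
\|S_i-\mathbb E S_i\|_2^2&\le n^2V+VP_i\lesssim i^a &&\text{by independence and condition 1,}\\
\|(P_i-N_i)A_i\|_2^2&\le V\operatorname{Var}(N_i)\le VP_i\lesssim i^a &&\text{by (7).}
\end{aligned}
$$

Dividing (8) by $P_i$ yields $\|A_i\|_2\lesssim i^{-r}+i^{-a/2}\le 2i^{-r}$. $\square$

*Proof of Proposition 1.* Take

$$
n=\mathcal W^{(0)}(t),\qquad Z_0=\widehat\mu^{(0)}(t)-\mu(t),\qquad w_j=w^{(j)}(t),\qquad Z_j=\widehat X^{(j)}_t-\mu(t).
$$

Summing (2) shows that $A_i=\widehat\mu^{(i)}(t)-\mu(t)$. The independence required by Lemma 1 follows from (D1).

*Step 1: moments of a retained curve.* Condition on a design of curve $j$ for which $w_j=1$. Then $Z_j$ is a convex combination, with fixed coefficients, of the variables $Y_m^{(j)}-\mu(t)$ with $|T_m^{(j)}-t|\le h_j$. Each of them has conditional second moment at most

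$$
\sup_u\|X_u-\mu(t)\|_2^2+\sup_u\sigma^2(u)<\infty .
$$

Its conditional mean is $\mu(T_m^{(j)})-\mu(t)$, which by (H) is at most $\Lambda_th_j^{H_t}$ in absolute value. Both bounds pass to convex combinations. Multiplying by $w_j$ and integrating over the design gives conditions 1 and 2, with $b=\zeta H_t$.

*Step 2: probability of retaining a curve.* Let $q_j(t)=\mathbb P\{K((T-t)/h_j)>0\}$. Once $h_j\le1/2$, at least one of $[t-h_j,t]$ and $[t,t+h_j]$ lies in $[0,1]$. The set $\{K>0\}\subset[-1,1]$ has positive measure on both sides of zero. Hence (D2) gives $q_j(t)\asymp h_j$ for large $j$. For every $q\in[0,1]$ and integer $M\ge1$,

$$
\tfrac12\min(1,Mq)\le 1-\exp(-Mq)\le 1-(1-q)^M\le\min(1,Mq). \tag{9}
$$

By (D3), for large $j$,

$$
p_j=\mathbb E\big[1-\{1-q_j(t)\}^{M_j}\big]\asymp\min(1,j^{c-\zeta}).
$$

This is condition 3 with $a=\min(1,1+c-\zeta)>0$. Lemma 1 now gives (3).

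*Step 3: the best exponent.* We maximize

$$
\rho(\zeta)=\min\{1,\ 2\zeta H,\ 1+d(c-\zeta)\}.
$$

Here $H=H_t$ and $d=1$; the value $d=2$ will serve for the covariance. The increasing and decreasing lines cross at $\zeta_0=(1+dc)/(2H+d)$, so $\zeta_0$ is a maximizer and $\rho(\zeta_0)=\min(1,2H\zeta_0)$. If $c>\zeta_0$, that is $2cH>1$, then $\rho(c)=1$ and $c$ is also a maximizer. Thus $\zeta^*=\max(c,\zeta_0)$ always maximizes $\rho$, with $\rho(\zeta^*)=\min(1,2H\zeta^*)$. This value is positive, so $\zeta^*$ is admissible. Finally,

$$
i^{-\rho(\zeta^*)}\le \min\{i^{-2H\zeta_0},\,i^{-2cH}\}+i^{-1},
$$

which proves (4). $\square$

**Remark 1.** The proof also works if (D3) is weakened to $0<\inf_jj^{-c}M_j\le\sup_jj^{-c}M_j<\infty$ almost surely. Choose $\kappa$ such that the event $\{\kappa^{-1}\le j^{-c}M_j\le\kappa\text{ for all }j\}$ has probability at least $1/2$. Let $\pi_j=\mathbb P(M_j>\kappa j^c)$. Independence gives

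$$
1/2\le\prod_j(1-\pi_j)\le\exp\Big(-\sum_j\pi_j\Big),
$$

so $\sum_j\pi_j<\infty$. Step 2 becomes $j^{a-1}\lesssim p_j\lesssim j^{a-1}+\pi_j$. Condition 3 was used only to obtain $P_i\asymp i^a$ and $|\mathbb E S_i|\lesssim i^{a-r}$, and a summable term changes neither estimate. The same argument applies in Appendix B.

**Remark 2.** With a fixed design for which every smoother is non-degenerate, Step 1 is unchanged and $p_j=1$. Lemma 1 with $a=1$ bounds the risk by a constant times $i^{-2\zeta H_t}+i^{-1}$. This is the order of the bound in Proposition 4 of PR.

## B Proofs for the covariance function

We may assume throughout that $\mathbb E e^4<\infty$. Indeed, under the other alternative in (M), no observation is used both at $s$ and at $t$. Then $\widehat\gamma^{(i)}(s,t)$ and $\widehat\Gamma^{(i)}(s,t)$ have degree at most one in each error $e_m^{(j)}$. Their quadratic risks depend on the law of these errors only through its first two moments, so we may take the errors to be Gaussian. Consequently, the conditional fourth moments of the $Y_m^{(j)}$ given the design are bounded by a constant.

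*Proof of Proposition 2.* Apply Lemma 1 with $n$ the initial count, $Z_0$ the initial error, and

$$
w_j=w^{(j)}(s)w^{(j)}(t),\qquad Z_j=\widehat X_s^{(j)}\widehat X_t^{(j)}-\gamma(s,t).
$$

Given a design with $w_j=1$, the variable $Z_j$ is a convex combination of the variables $Y^{(j)}_mY^{(j)}_{m'}-\gamma(s,t)$ with $|T^{(j)}_m-s|\le h_j$ and $|T^{(j)}_{m'}-t|\le h_j$. Their conditional second moments are bounded, by the Cauchy–Schwarz inequality. This gives condition 1.

Now let $j$ be large, so that $2h_j<|s-t|$. Then $m\ne m'$, and the conditional means are $\gamma(T^{(j)}_m,T^{(j)}_{m'})-\gamma(s,t)$. For $|u-s|\le h_j$ and $|v-t|\le h_j$,

$$
|\gamma(u,v)-\gamma(s,t)|\le\|X_u-X_s\|_2\|X_v\|_2+\|X_s\|_2\|X_v-X_t\|_2\lesssim h_j^{H_{s,t}} .
$$

Hence condition 2 holds with $b=\lambda H_{s,t}$.

For the same $j$, and with $k=\lfloor M/2\rfloor\ge M/3$,

$$
\big[1-\{1-q_j(s)\}^k\big]\big[1-\{1-q_j(t)\}^k\big]\le\mathbb P(w_j=1\mid M_j=M)\le\min\{1,M^2q_j(s)q_j(t)\}.
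$$

The left-hand side is the probability that one of the first $k$ times has positive weight at $s$ and one of the next $k$ has positive weight at $t$. The right-hand side comes from a union bound over pairs of distinct times. By (9), $p_j\asymp\min(1,j^{c-\lambda})^2$, so condition 3 holds with $a=\min\{1,1+2(c-\lambda)\}>0$.

Lemma 1 gives (5). Step 3 of Appendix A, with $d=2$ and $H=H_{s,t}$, gives $\lambda^*_{s,t}$ and (6). $\square$

*Proof of Corollary 1.* We first show that the error of the mean estimator has the same bound in $\mathbb L^4$ as in $\mathbb L^2$. Use the notation of Appendix A with $\zeta=\lambda$. The convexity argument of Step 1 now gives $\mathbb E[w_jZ_j^4]\lesssim p_j$. As in (7), it follows that $\mathbb E[A_i^4\mid w_1,\dots,w_i]\lesssim1$.

For independent centered variables $\xi_j$, expanding the fourth power gives

$$
\mathbb E\Big(\sum_j\xi_j\Big)^4\le3\Big(\sum_j\mathbb E\xi_j^2\Big)^2+\sum_j\mathbb E\xi_j^4 .
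$$

Apply this to $\xi_j=w_j-p_j$ and to $\xi_j=w_jZ_j-\mathbb E[w_jZ_j]$. In both cases the second and fourth moments are $\lesssim p_j$. Since $Z_0\in\mathbb L^4$, the last two terms of (8) have $\mathbb L^4$ norm $\lesssim i^{a/2}$. The bound on $\mathbb E S_i$ is unchanged. Therefore, for $u\in\{s,t\}$,

$$
\|\widehat\mu^{(i)}(u)-\mu(u)\|_4^2\lesssim i^{-\min\{1,\,2\lambda H_u,\,1+c-\lambda\}}\le i^{-\min\{1,\,2\lambda H_{s,t},\,1+2(c-\lambda)\}}.
$$

In particular $\|\widehat\mu^{(i)}(t)\|_4\lesssim1$. By the Cauchy–Schwarz inequality,

$$
\|\widehat\mu^{(i)}(s)\widehat\mu^{(i)}(t)-\mu(s)\mu(t)\|_2\le\|\widehat\mu^{(i)}(s)-\mu(s)\|_4\,\|\widehat\mu^{(i)}(t)\|_4+|\mu(s)|\,\|\widehat\mu^{(i)}(t)-\mu(t)\|_2 .
$$

Combining this with Proposition 2 proves the corollary. $\square$

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 32(3):405–431.

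Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39(5):2330–2355.

Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 67(338):429–431.

Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2023). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

Kong, D., Yu, P., Tong, T., and Wang, W. (2026). Online change rate learning for functional data. *J. Amer. Statist. Assoc.*, doi:10.1080/01621459.2026.2687693.

Patilea, V. and Racine, J. S. (2024). Locally adaptive online functional data analysis. Manuscript dated April 25, 2024.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.*, 8(2):240–246.

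Yang, Y. and Yao, F. (2023). Online estimation for functional data. *J. Amer. Statist. Assoc.*, 118(543):1630–1644.

Zhang, X. and Wang, J. L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.*, 44(5):2281–2321.
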